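# Exact error asymptotics for distributed source coding just below the critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-shot Slepian–Wolf bounds of Sharma and Warsi agree only to first order, and the best later bounds leave a gap of constant order in the encoding length. We close the gap on an interval of rates. Consider an i.i.d. source on finite alphabets with a strictly positive distribution $P$, such that the matrix $\sqrt{P(x,y)}$ has rank $|\mathcal X|\ge2$. On an interval of rates immediately below the critical rate, the least error probability with $M$ bins and $Y^n$ known to the decoder is $(1+o(1))\,\mathbb E[1-e^{-G/M}]$, where $G$ is the likelihood rank of the source word. Random binning is therefore optimal there, including the constant factor. With two encoders the optimum is the sum of two such terms, provided the matrix is invertible, both rates lie in their intervals, and an explicit sum-rate inequality holds. The interval depends on the source, and we do not evaluate its length. A fixed error probability is not covered.

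## I. Introduction

Slepian and Wolf [1] determined the rates at which two correlated sources can be compressed separately. The one-shot version of the problem asks for the encoding lengths at a prescribed error probability. Sharma and Warsi [2, Theorem 1] bounded these lengths from below by smooth max-entropies, and from above by hashing a one-shot typical set. Their bounds meet after division by the blocklength.

The gap has since been narrowed. Tan and Kosut [3] found the second-order region, and Jose and Kulkarni [4] gave a linear-programming converse. Chen, Effros and Kostina [5] found the third-order region at fixed error probability, which leaves $O(1)$ bits undetermined.

For exponentially small error probabilities, the exponent is known up to the critical rate [6], [7], and Ref. [8] gives a converse with a polynomial prefactor. For symmetric channels, the error probability on the corresponding side of the critical rate is known up to a constant factor [9], [10]. Honda [11] computed the exact asymptotics of the random coding ensemble. On the other side of the critical rate, the random coding exponent of the binary symmetric channel is tight on an interval [12], [13].

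The remaining constant factor has a simple origin. The standard converse says that a decoder which knows $Y$ and one of $M$ bin indices can recover at most $M$ words. This allows the $M$ likeliest words to fall in different bins, whereas random binning puts a Poisson number of them in each bin.

In this paper we show that, just below the critical rate and under the assumptions above, no code does asymptotically better than Poisson. This replaces the lower bound of Ref. [2] by one that matches achievability to a factor $1+o(1)$ in error probability, and to $o(1)$ bits in length.

The proof treats the likeliest words of a bin as particles, which move when letters of $Y^n$ are resampled. This viewpoint comes from the competing particle systems of Ruzmaikina, Aizenman and Arguin [14], [15]. The nonnegativity in Lemma 4 is an analogue of Talagrand's positivity principle [16], and taking inner products of tensor powers is Welch's method [17]. The main new step is Lemma 7, which rules out weakly correlated competitors.

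## II. Definition of various entropies

All alphabets are finite and logarithms are natural. Let $(X,Y)\sim P$. Sort $\mathcal X$ by decreasing $P(x,y)$, breaking ties in a fixed way, and let $G(x|y)$ be the position of $x$. Define
$$\Phi_{X|Y}(M):=\mathbb E\big[1-e^{-G(X|Y)/M}\big].$$
Put $\psi(\lambda):=\lambda-1+e^{-\lambda}$, $g_y(v):=|\{x:P(x,y)>v\}|$, and
$$\Phi^\circ(M):=M\sum_y\int_0^\infty\psi\big(g_y(v)/M\big)\,dv .$$
Since $M\psi(g/M)=\int_0^g(1-e^{-k/M})\,dk$, we have
$$\Phi_{X|Y}(M)-1/M\le\Phi^\circ(M)\le\Phi_{X|Y}(M).\tag{1}$$

For $\beta\ge1$ define
$$a(y):=\sum_xP(x,y)^{1/\beta},\quad Z:=\sum_ya(y)^\beta,\quad q(y):=\frac{a(y)^\beta}{Z},\quad Q(x|y):=\frac{P(x,y)^{1/\beta}}{a(y)}.$$
Thus $P=Z\,q\,Q^\beta$. Let $\pi_\beta:=qQ$, and let $R(\beta)$ be the conditional entropy of $X$ given $Y$ under $\pi_\beta$. Under the assumptions below, $R(\beta)$ is continuous and strictly increasing. The **critical rate** is $R_c:=R(2)$. For $1\le\beta\le2$, the error exponent at rate $R=R(\beta)$ is
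$$E(R):=(\beta-1)R-\log Z=D(\pi_\beta\|P).$$
Finally, $H_{1/2}(XY):=2\log\sum_{x,y}\sqrt{P(x,y)}$.

## III. Distributed encoding of correlated sources

Alice holds $X^n$ and Bob holds $Y^n$, where the pairs $(X_k,Y_k)$ are i.i.d. with law $P$.

**Definition 1.** A code consists of maps $f_1:\mathcal X^n\to\{1,\dots,M_1\}$ and $f_2:\mathcal Y^n\to\{1,\dots,M_2\}$, and a decoder that estimates $(X^n,Y^n)$ from their values. The least error probability is $\varepsilon^*_n(M_1,M_2)$.

Shared randomness, as allowed in Ref. [2], does not lower $\varepsilon_n^*$, because it can be fixed at its best value.

**Definition 2.** The source is *regular for $X$* if $P$ is strictly positive and the matrix $(\sqrt{P(x,y)})$ has rank $|\mathcal X|\ge2$.

Every strictly positive dependent source with binary $X$ is regular for $X$. So is almost every source with $2\le|\mathcal X|\le|\mathcal Y|$.

### A. Results

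Write $\Phi_n:=\Phi_{X^n|Y^n}$.

**Theorem 1.** Let $P$ be regular for $X$. There is $\kappa>0$, depending only on $P$, such that the following holds whenever $R_n:=\frac1n\log M_n\to R\in(R_c-\kappa,R_c)$.

**Lower bound:** for every choice of $M_n'$,
$$\varepsilon_n^*(M_n,M_n')\ge(1-o(1))\,\Phi_n(M_n).$$

**Achievability:** if $M_n'\ge|\mathcal Y|^n$, then
$$\varepsilon_n^*(M_n,M_n')\le\Phi_n(M_n).$$

Moreover, $\Phi_n(M_n)=\Theta(n^{-\beta_n/2}e^{-nE(R_n)})$, where $R(\beta_n)=R_n$, and
$$\limsup_{n\to\infty}\frac{\Pr\{G(X^n|Y^n)>M_n\}}{\Phi_n(M_n)}<1.\tag{2}$$

The numerator in (2) is the standard converse described in the Introduction. That converse is therefore not tight on this interval.

**Corollary 1.** Let $P$ be regular for $X$, and let the decoder know $Y^n$. Suppose $-\frac1n\log\varepsilon_n\to E(R)$ for some $R\in(R_c-\kappa,R_c)$, and let $\hat M_n$ solve $\Phi_n(\hat M_n)=\varepsilon_n$. Then Alice's least encoding length at error probability $\varepsilon_n$ is $\log\hat M_n+o(1)$.

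We next let both encoders compress. Primes denote quantities with $X$ and $Y$ exchanged.

**Theorem 2.** Let $P$ be regular for $X$ and for $Y$. Suppose $\frac1n\log M_n\to R\in(R_c-\kappa,R_c)$, $\frac1n\log M_n'\to R'\in(R_c'-\kappa',R_c')$, and
$$R+R'>H_{1/2}(XY)+\min\{E(R),E'(R')\}.\tag{3}$$
Then
$$\varepsilon_n^*(M_n,M_n')=(1+o(1))\big(\Phi_n(M_n)+\Phi_n'(M_n')\big).$$

These conditions can be met. For $P=\frac1{12}\begin{pmatrix}9&1\\1&1\end{pmatrix}$, we have $R_c=R_c'=0.58849\ldots$. At this rate pair, (3) reduces to $R_c>\log\frac95=0.58778\ldots$, so it also holds nearby.

### B. Proofs of the results

Choose $\beta_0<2$ so close to $2$ that the matrix $Q$ has rank $|\mathcal X|$ for all $\beta\in[\beta_0,2]$. We shall move $\beta_0$ closer to $2$ finitely many times, and then set $\kappa:=R(2)-R(\beta_0)$. The constants $C,c>0$ depend only on $P$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all parameters already fixed.

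At blocklength $n$ we use the tilt $\beta_n$, which converges to some $\beta\in(\beta_0,2)$. Let $M=M_n$, which need not be an integer. Let $T_n$ be the set of pairs $(x,y)$ whose joint type is within $n^{-1/4}$ of $\pi_{\beta_n}$.

Let $A$ be a random subset of $\mathcal X^n$ with $\Pr\{x\in A\}=1/M$ for every $x$. Define
$$\operatorname{err}(A):=M\,\mathbb E\sum_y\Big(\sum_{x\in A}P^n(x,y)-\max_{x\in A}P^n(x,y)\Big),$$
where an empty maximum is zero. If $A$ is a uniformly chosen bin of $f_1$, this is the least error probability of a decoder that knows $Y^n$. Define $\operatorname{err}^T(A)$ in the same way, keeping only the pairs in $T_n$. Both lower bounds follow from the next statement.

**Proposition 1.** If $\operatorname{err}(A)=O(\Phi_n(M))$, then $\operatorname{err}^T(A)\ge(1-o(1))\Phi_n(M)$.

Draw $\mathbf Y\sim q^n$ independently of $A$. Give each word the *score*
$$S(x):=\log\big(M\sqrt n\,Q^n(x|\mathbf Y)\big).$$
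Let $N(s)$ count the words of $A$ with score at least $s$, and put
$$\lambda(s):=\mathbb E[N(s)\mid\mathbf Y]=\frac1M|\{x:S(x)\ge s\}|.$$
This depends on $\mathbf Y$ only through its type. With $B_n:=n^{-\beta_n/2}e^{-nE(R_n)}$, the identity $P=ZqQ^{\beta_n}$ gives
$$\operatorname{err}(A)=B_n\!\int\beta_ne^{\beta_ns}\,\mathbb E(N(s)-1)^+ds,\qquad \Phi^\circ(M)=B_n\!\int\beta_ne^{\beta_ns}\,\mathbb E\psi(\lambda(s))\,ds.\tag{4}$$

**Lemma 1.** For large $n$:

1. $\mathbb E\lambda(s)\le Ce^{-s}$ and $\mathbb E\psi(\lambda(s))\le C\min(e^{-s},e^{-2s})$ for all $s$.
2. With probability at least $c$, we have $c\le\lambda(s)\le C$ for all $s\in[-1,0]$.
3. For fixed $s$, the expected number of words counted by $N(s)$ with $(x,\mathbf Y)\notin T_n$ tends to zero.

*Proof.* For $\mathbf X\sim Q^n(\cdot|\mathbf Y)$,
$$\lambda(s)=\sqrt n\;\mathbb E\big[e^{-S(\mathbf X)}\mathbf 1\{S(\mathbf X)\ge s\}\mid\mathbf Y\big].$$
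Outside an event of probability $Ce^{-cn}$, the score $S(\mathbf X)$ is conditionally a sum of independent bounded terms with variance of order $n$. By the Berry–Esseen theorem, every unit interval then has probability at most $C/\sqrt n$, so $\lambda(s)\le Ce^{-s}$. On the exceptional event, $\lambda(s)\le\sqrt ne^{-s}$. Since $\psi(\lambda)\le\min(\lambda,\lambda^2)$, part 1 follows.

The mean of $S(\mathbf X)$ is $\frac12\log n$. Its conditional mean is therefore within $C\sqrt n$ of zero with probability at least $1/2$. In that case, outside the exceptional event, Berry–Esseen gives probability at least $c/\sqrt n$ to $[0,u]$ for a large constant $u$. This proves part 2.

By Hoeffding's inequality, the expectation in part 3 is at most $C\sqrt n\,e^{-s-c\sqrt n}$. ∎

It follows that $\Phi^\circ(M)=\Theta(B_n)$. Since $E(R)<R$, (1) gives $\Phi_n(M)\sim\Phi^\circ(M)$. Under the hypothesis of Proposition 1, (4) also gives a constant $B$ with
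$$\Pr\{N(s)\ge2\}\le Be^{-\beta_ns}\quad\text{for all }s.\tag{5}$$

#### The limiting configuration

A *configuration* $\omega$ consists of:

- a countable set of particles $i$ with real scores $s_i$, finitely many of which exceed any given level;
- a probability law $\mu$ of a column $(b,(x_i)_i)$, where $b\in\mathcal Y$ and $x_i\in\mathcal X$.

Configurations that differ by a relabelling are identified. Write $\mathcal L(K):=\{i:s_i\ge-K\}$ and $N(s):=|\mathcal L(-s)|$.

At blocklength $n$, the particles are the words of $A$, and $\mu$ is the joint type of $\mathbf Y$ and all these words. Convergence of configurations means the following. For each $K$ such that $-K$ is not a limiting score, the particles of $\mathcal L(K)$ can be matched so that their scores and the corresponding marginal of $\mu$ converge. By Lemma 1 the random configurations are tight. Fix a subsequential limit in law.

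A *step* draws a column $(b,x)\sim\mu$ and an independent letter $b'\sim q$. It leaves $\mu$ unchanged and adds $\log L_i$ to each score $s_i$, where
$$L_i:=Q(x_i|b')/Q(x_i|b).$$
Write $\sigma:=(b,b',x)$ for the step and $\sigma^*:=(b',b,x)$ for its reverse. Let $\omega_\ell$ be the configuration after $\ell$ independent steps.

**Lemma 2.** In the limit, $(b,x_i)$ has law $qQ$ under $\mu$ for every particle $i$, and
$$\mathbb EN(s)\le Ce^{-s},\qquad\Pr\{N(s)\ge2\}\le Be^{-\beta s}.\tag{6}$$
Moreover, up to relabelling,
$$(\omega_0,\sigma_1,\dots,\sigma_\ell)\overset{d}{=}(\omega_\ell,\sigma_\ell^*,\dots,\sigma_1^*).\tag{7}$$
In particular, $\omega_\ell$ has the law of $\omega_0$.

*Proof.* The first claims follow from Lemma 1, (5) and Fatou's lemma. At blocklength $n$, resample $\ell$ distinct random coordinates of $\mathbf Y$ from $q$. Exchanging the old and new letters preserves the joint law exactly. The resampling changes $\mu$ by $O(\ell/n)$, and the chosen columns are within $O(\ell^2/n)$ of independent draws from $\mu$. Each score moves by at most $C\ell$, so only finitely many particles matter above any level. The symmetry therefore passes to the limit. ∎

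The *type* of a tuple of distinct particles is the corresponding marginal $\nu$ of $\mu$. Let $\mathcal S_m$ be the set of types each of whose neighbourhoods contains the type of some $m$-tuple with positive probability. This set is compact, and almost surely it contains the type of every $m$-tuple.

For a type $\nu$, put
$$W(b,b',x):=\nu(b,x)q(b'),\qquad V(b,b',x):=W(b',b,x).$$
For a single particle, $V=WL$. Hence
$$\mathbb E_WL_i=1,\qquad I:=\mathbb E_W[L_i\log L_i]=\mathbb E_V\log L_i=-\mathbb E_W\log L_i .$$
Regard $\xi_i:=L_i-1$ as a vector in $L^2(\mu\times q)$. Put $\rho_{ij}:=\langle\xi_i,\xi_j\rangle$ and $\chi:=\|\xi_i\|^2$. By regularity, $I$ and $\chi$ lie in $[c,C]$, and $|\log L_i|\le C$.

**Lemma 3.** Let $\nu\in\mathcal S_m$. Suppose $\nu$ has a neighbourhood $\mathcal U$ and there is a constant $C'$ such that, almost surely, any $h$ particles contain at most $C'h^d$ tuples with type in $\mathcal U$. Then $D(V\|W)\le dI$.

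*Proof.* Fix $\delta>0$ and a real function $\varphi$ of $(b,b',x_1,\dots,x_m)$. Shrink $\mathcal U$ so that $\mathbb E_V\varphi$ and $\log\mathbb E_We^\varphi$ vary by at most $\delta$ on it. For some $K_0$, with probability $p_0>0$, the list $\mathcal L(K_0)$ contains a tuple with type in $\mathcal U$.

Run $\ell$ steps and put $K:=\ell(I+\delta)$. By the law of large numbers and (6), for large $\ell$ the following all hold with probability at least $p_0/2$:

- the tuple ends in $\mathcal L(K)$;
- $\sum_k\varphi(\sigma_k^*)\ge\ell(\mathbb E_V\varphi-2\delta)$;
- the final configuration has $N(-K)\le e^{K+\delta\ell}$.

Apply (7), a union bound over tuples, and the Chernoff bound. This gives
$$p_0/2\le C'e^{d(K+\delta\ell)}\exp\big\{-\ell(\mathbb E_V\varphi-\log\mathbb E_We^\varphi-3\delta)\big\}.$$
Letting $\ell\to\infty$ and then $\delta\to0$ yields $\mathbb E_V\varphi-\log\mathbb E_We^\varphi\le dI$. The supremum of the left side over $\varphi$ is $D(V\|W)$. ∎

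The next lemma shows that pairs are weakly correlated when $\beta$ is near $2$.

**Lemma 4.** There is $\eta=C\sqrt{2-\beta}$ such that every type in $\mathcal S_2$ satisfies
$$0\le\rho_{12}\le\eta,\qquad\big|\mathbb E_W[L_1L_2\log L_1]-I\big|\le\eta,\qquad\big|\mathbb E_W[\xi_2\log L_1]\big|\le\eta .$$

*Proof.* Lemma 3 with $d=2$ gives $D(V\|W)\le2I$. The test function $\varphi=\log(L_1L_2)$ gives $D(V\|W)\ge2I-\log(1+\rho_{12})$. Hence $\rho_{12}\ge0$.

We claim that $\mathbb E_W[L_1^uL_2^{\beta-u}]\le1$ for some $u\in[0,\beta]$. Otherwise the minimax theorem gives a law $V'\ll W$ with
$$\beta\alpha>D(V'\|W),\qquad\alpha:=\min_{i=1,2}\mathbb E_{V'}\log L_i .$$
Fix $\delta>0$. A pair whose type is close enough to $\nu$ raises both its scores by at least $\ell(\alpha-\delta)$ in $\ell$ steps with probability at least $e^{-\ell(D(V'\|W)+\delta)}$, for large $\ell$. Such a pair lies in some fixed $\mathcal L(K_0)$ with positive probability. For small $\delta$, stationarity then contradicts (6).

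The measure $U:=WL_1^uL_2^{\beta-u}$ has mass at most one, and
$$\sum V\log(V/U)=D(V\|W)-\beta I\le(2-\beta)I.$$
By Pinsker's inequality, $\|V-U\|_1\le C\sqrt{2-\beta}$. Put $F(v):=\mathbb E_WL_1^v$. Integrating $L_1^{-u}$ against $U$ and $V$ gives
$$|F(\beta-u)-F(1-u)|\le C\sqrt{2-\beta}.$$
The function $F(v+1)-F(v)$ vanishes at $v=0$ and has derivative at least $c$ on $[-1,1]$. Therefore $|u-1|\le C\sqrt{2-\beta}$, and so
$$\|WL_1L_2-V\|_1\le C\sqrt{2-\beta}.$$
Integrating $1$, $\log L_1$ and $L_1^{-1}\log L_1$ gives the three remaining bounds. ∎

Put $p:=\beta-2\eta/I$. We may assume $p\ge3/2$, and we have $2-p\le C\eta$.

**Lemma 5.** For $K\ge1$, $\|N(-K)\|_p\le e^{K+O(\sqrt K)}$.

*Proof.* Call a particle *successful* if its score rises by an amount within $C\sqrt\ell$ of $\ell I$ in $\ell$ steps. By a change of measure to $V$ and Chebyshev's inequality, this has probability $u_\ell=e^{-\ell I+O(\sqrt\ell)}$. Since $\mathbb E_W[L_iL_j]\le1+\eta$, two distinct particles both succeed with probability at most $e^{-2\ell I+\eta\ell+O(\sqrt\ell)}$.

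By the Paley–Zygmund inequality, any $\lceil4/u_\ell\rceil$ particles include two successful ones with probability at least $e^{-\eta\ell-O(\sqrt\ell)}$. Stationarity and (6) give
$$\Pr\{N(0)\ge\lceil4/u_\ell\rceil\}\le e^{-\beta\ell I+\eta\ell+O(\sqrt\ell)}.$$
Thus $\mathbb EN(0)^p<\infty$.

Now choose $\ell=K/I+O(\sqrt K)$ so that successful particles rise by at least $K$. Given $\omega_0$, the expected value of $N(0)$ in $\omega_\ell$ is at least $u_\ell N(-K)$. Jensen's inequality and stationarity finish the proof. ∎

Let $t\le\eta$ be the maximum of $\rho_{12}$ on $\mathcal S_2$, with $t=0$ if $\mathcal S_2$ is empty. Fix $\theta\in(0,1]$, depending only on $P$, such that $\theta|\xi_i|\le1/2$ always. Put $\gamma:=\theta/40$. Call distinct particles *close* if $\rho_{ij}\ge(1-\gamma)t$, and let $\Pi(K)$ count the ordered close pairs in $\mathcal L(K)$.

**Lemma 6.** Suppose $t>0$, and let $\beta_0$ be close enough to $2$. For large $K$,
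$$\mathbb E\big[\Pi(K);\ N(-K)\le e^{K+tK/I}\big]\le e^{2K-(1-3\gamma)tK/I}.$$

*Proof.* On the stated event, give each particle of $\mathcal L(K)$ the weight $w_i=e^{-K}$. All other weights are zero. Run $\ell:=\lfloor(1-\gamma)K/I\rfloor$ steps. Each step multiplies $w_i$ by $L_i$, and a weight that exceeds $t$ is set to zero permanently. Let $\Lambda$ be the total weight.

Before truncation, a step changes $\Lambda$ by $\Delta:=\sum_iw_i\xi_i$. Conditionally on the past, $\Delta$ has mean zero, $|\Delta|\le C\Lambda$, and
$$\mathbb E\Delta^2\le t\Lambda^2+\chi\sum_iw_i^2\le Ct(1+\Lambda)^2.$$
So each step multiplies $\mathbb E(1+\Lambda)^3$ by at most $1+Ct$. Initially $\Lambda\le e^{tK/I}$, and hence at the end $\mathbb E\Lambda^3\le e^{CtK}$.

Every nonzero final weight lies in $[e^{-CK},1]$ and is at most $e^{s_i}$. Hence, in the final configuration,
$$\Lambda\le\sum_{1\le k\le CK+1}e^{1-k}N(-k).$$
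Lemma 5 gives $\mathbb E\Lambda^p\le e^{o(K)}$. By Hölder's inequality between the exponents $p$ and $3$,
$$\mathbb E\Lambda^2\le e^{C\eta tK+o(K)}.\tag{8}$$

For a close pair, tilt the step law by $L_iL_j/(1+\rho_{ij})$. By Lemma 4, each of the two log-weights then has drift at most $I+\eta$. For small $\eta$ and large $K$, Kolmogorov's inequality shows that neither weight is truncated with probability at least $1/2$. Thus, given $\omega_0$,
$$\mathbb E[w_iw_j]\ge\tfrac12e^{-2K}\big(1+(1-\gamma)t\big)^\ell .$$
Sum over close pairs and compare with (8). The result follows once $\eta$ is small in terms of $\gamma$ and $P$. ∎

Lemma 6 bounds the density of close pairs from above. We now show that a pair with correlation $t>0$ would force a larger density.

**Lemma 7.** If $\beta_0$ is close enough to $2$, then $t=0$.

*Proof.* Suppose $t>0$. Choose $\nu\in\mathcal S_2$ with correlation $t$, and call its two particles $i$ and $j$. Put $\delta:=\gamma^2t/100$.

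*Step 1: a dynamics that lowers $j$ faster than $i$.* Tilt the step law by $g_j:=1-\theta\xi_j$, which is positive and has mean one. Under the tilt, $\log L_j$ has mean $-I_2$, where $I_2:=(1+2\theta)I$. For the type $\nu$, the mean of $\log L_i$ is $-I_1$, where $|I_1-I|\le\eta$ by Lemma 4. We may assume $I_1\ge(1-\gamma)I$.

Put $g_j^*(\sigma):=g_j(\sigma^*)$. Since $L_jg_j^*=1+(1+\theta)\xi_j$,
$$\mathbb E_W[L_jg_j^*]=1,\qquad\mathbb E_W[L_iL_jg_j^*]\le1+(1+\theta)t.\tag{9}$$

Choose a neighbourhood of $\nu$ on which $\rho_{ij}\ge(1-\delta)t$ and the tilted mean of $\log L_i$ is within $\delta/4$ of $-I_1$. With probability $p_0>0$, some fixed $\mathcal L(K_0)$ contains a pair with type in this neighbourhood. Select such a pair and run $\ell$ tilted steps. Put $K_a:=\ell(I_a+\delta)$ for $a=1,2$.

With conditional probability tending to one, the following event $\mathcal T$ occurs. Particle $i$ ends in $\mathcal L(K_1)$, particle $j$ ends in $\mathcal L(K_2)$, and their scores fall by at least $K_1-2\delta\ell$ and $K_2-2\delta\ell$ respectively.

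*Step 2: discarding exceptional outcomes.* Call a configuration *good* if, for $a=1,2$,
$$N(-K_a)\le n_a:=e^{K_a+\gamma t\ell},\qquad\Pi(K_a)\le e^{2K_a-(1-4\gamma)tK_a/I}.$$
By (6) and Lemma 6, the stationary configuration fails to be good with probability at most $Ce^{-\gamma t\ell/2}$.

Call $j\in\mathcal L(K_2)$ *crowded* if it is close to more than
$$d:=e^{K_2-(1-5\gamma)tK_2/I}$$
particles of $\mathcal L(K_2)$. Call it *bad* if it is crowded or the configuration is not good. A good configuration has at most $e^{K_2-\gamma t\ell}$ crowded particles. By Hölder's inequality and Lemma 5, the expected number of bad particles in the stationary configuration is at most $e^{K_2-\gamma t\ell/7}$ for large $\ell$.

The tilted path has density $\prod_kg_j(\sigma_k)$. Bound the selection of $j$ by a sum over all particles, and apply (7). The probability that $\mathcal T$ occurs and $j$ ends bad is then at most
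$$\mathbb E\sum_{j\text{ bad}}\mathbb E\Big[\prod_kg_j^*(\sigma_k);\ \prod_kL_j(\sigma_k)\ge e^{K_2-2\delta\ell}\ \Big|\ \omega_0\Big]\le e^{-\gamma t\ell/7+2\delta\ell}.$$
Here we used (9). The right side tends to zero.

Let $\mathcal E(\omega)$ count the pairs of distinct particles $(i,j)$ such that $i\in\mathcal L(K_1)$, $j\in\mathcal L(K_2)$ is not bad, and $\rho_{ij}\ge(1-\delta)t$. The same reversal, now summed over pairs and using the second part of (9), gives
$$p_0/2\le e^{-K_1-K_2+4\delta\ell}\big(1+(1+\theta)t\big)^\ell\;\mathbb E\,\mathcal E(\omega_0).$$
Put $z:=e^{-t\ell}$. For large $\ell$ there is therefore a good configuration, with all its pair types in $\mathcal S_2$, such that
$$\mathcal E\ge n_1n_2\,z^{1+\theta+3\gamma}.\tag{10}$$
In this configuration let $\mathcal I:=\mathcal L(K_1)$, and let $\mathcal J$ be the set of uncrowded particles of $\mathcal L(K_2)$. Then $\mathcal I$ contains at most $n_1^2z^{1-5\gamma}$ ordered close pairs, and $d\le n_2z^{(1-5\gamma)(1+2\theta)}$.

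*Step 3: tensor powers.* Let $r:=\lceil40t\ell/\gamma\rceil$. For large $\ell$,
$$(1-\gamma/4)^r\le z^{10},\qquad(1-\delta)^r\ge z^\gamma,\qquad(\chi/t)^r\le n_az^{10}.$$
The last inequality holds for small $\eta$, because $t\log(\chi/t)\to0$ as $t\to0$, while $\log n_a\ge I\ell/2$. Define
$$\mathbf u:=\sum_{i\in\mathcal I}\xi_i^{\otimes r},\qquad\mathbf v:=\sum_{j,j'\in\mathcal J}\Big(\frac{\xi_j+\xi_{j'}}2\Big)^{\otimes r}.$$

All inner products of the vectors $\xi$ are nonnegative. By convexity, there are at least $\mathcal E^2/n_1$ triples $(i,j,j')$ with both $(i,j)$ and $(i,j')$ counted by $\mathcal E$. So (10) gives
$$\langle\mathbf u,\mathbf v\rangle\ge t^rn_1n_2^2\,z^{2+2\theta+7\gamma}.$$
Separating equal, close and other pairs gives
$$\|\mathbf u\|^2\le n_1\chi^r+t^rn_1^2z^{1-5\gamma}+n_1^2\big((1-\gamma)t\big)^r\le3\,t^rn_1^2z^{1-5\gamma}.$$

Finally, $\|\mathbf v\|^2$ is a sum over $(j_1,j_2,j_3,j_4)\in\mathcal J^4$. Each term is the $r$th power of the average of the four inner products between $\{j_1,j_2\}$ and $\{j_3,j_4\}$.

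- At most $4n_2^3$ terms have a particle common to both sides. Each is at most $\chi^r$.
- At most $n_2d^3$ of the other terms have all four pairs close. Each is at most $t^r$.
- Every remaining term is at most $((1-\gamma/4)t)^r$.

Hence $\|\mathbf v\|^2\le6\,t^rn_2^4\,z^{3(1-5\gamma)(1+2\theta)}$. The Cauchy–Schwarz inequality now gives
$$z^{4+4\theta+14\gamma}\le18\,z^{(1-5\gamma)(4+6\theta)}.$$
The exponent on the right exceeds the one on the left by at least $2\theta-64\gamma>0$. Since $z\to0$ as $\ell\to\infty$, this is a contradiction. ∎

**Lemma 8.** Every type in every $\mathcal S_m$ equals $q(b)\prod_{i=1}^mQ(x_i|b)$.

*Proof.* Take a counterexample $\nu$ with $m$ minimal, so that $m\ge2$. For some $b$ and $x_1,\dots,x_{m-1}$, the conditional law of $x_m$ differs from $Q(\cdot|b)$. By the rank condition, the functions $Q(\cdot|b')/Q(\cdot|b)$, $b'\in\mathcal Y$, span $\mathbb R^{\mathcal X}$. So for some $b'$, the indicator $f$ of the pattern $(b,b',x_1,\dots,x_{m-1})$ satisfies $\langle\xi_m,f\rangle\ne0$.

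This inner product is bounded away from zero on a neighbourhood of $\nu$. By Lemma 7 the vectors $\xi_i$ are orthogonal. Bessel's inequality therefore allows only boundedly many choices of the last particle once the first $m-1$ are chosen. Lemma 3 gives $D(V\|W)\le(m-1)I$.

By minimality, each product $\prod_{i\ne k}L_i$ has mean one. The arithmetic–geometric mean inequality gives
$$\mathbb E_W\Big(\prod_iL_i\Big)^{(m-1)/m}<1 .$$
The inequality is strict because $\mathbb E_W(L_1-L_2)^2=2\chi>0$. The test function $\varphi=\frac{m-1}m\sum_i\log L_i$ then gives $D(V\|W)>(m-1)I$, a contradiction. ∎

### C. Proof of the lower bound in Theorem 1

We return to finite $n$ and prove Proposition 1. Lemma 8 holds for every subsequential limit. Hence, for fixed $K$, the joint type of $\mathbf Y$ and all the words in $\mathcal L(K)$ approaches the law in Lemma 8 in probability. We first deduce that, for fixed $s$,
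$$\liminf_{n\to\infty}\Big(\Pr\{N(s)=0\}-\mathbb Ee^{-\lambda(s)}\Big)\ge0.\tag{11}$$

Fix $\delta\in(0,1/2)$. Choose $K_0$ so that some score exceeds $K_0$ with probability at most $\delta$. Resample $\ell$ distinct random coordinates of $\mathbf Y$, and let $\tilde N(s)$ and $\tilde\lambda(s)$ be the new values. Let $\mathbf b$ list the old and new letters, but not their positions. Put $\mathcal F:=(A,\mathbf Y,\mathbf b)$.

Only words in $\mathcal L(|s|+C\ell)$ can reach level $s$, and their number is tight. Given $\mathcal F$, their letters at the resampled positions are asymptotically independent, with laws $Q(\cdot|b)$. Let $p_x$ be the conditional probability that $x$ reaches level $s$. Then
$$\Pr\{\tilde N(s)=0\mid\mathcal F\}\ge\prod_x(1-p_x)-o_P(1).$$

If no initial score exceeds $K_0$, every $p_x$ is at most
$$\Pr\Big\{\sum_{k\le\ell}\log L(\sigma_k)\ge s-K_0-1\ \Big|\ \mathbf b\Big\}+o_P(1),$$
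computed under the limiting single-particle step law. The mean of this probability tends to zero as $\ell\to\infty$, because the drift is $-I$.

Fix $\ell$ large. For large $n$, outside an event of probability $3\delta$, all $p_x\le\delta$. In that case
$$\prod_x(1-p_x)\ge e^{-(1+\delta)\sum_xp_x}\ge e^{-\sum_xp_x}-\delta .$$
The type of $\mathbf Y$ and the list $\mathbf b$ determine $\tilde\lambda(s)$, which is the conditional mean of $\sum_xp_x$ given these data. Jensen's inequality gives
$$\Pr\{\tilde N(s)=0\}\ge\mathbb Ee^{-\tilde\lambda(s)}-4\delta-o(1).$$
Resampling preserves the law of $(A,\mathbf Y)$, so (11) follows.

Since $(N-1)^+=N-1+\mathbf 1\{N=0\}$, (11) says that
$$\mathbb E(N(s)-1)^+\ge\mathbb E\psi(\lambda(s))-o(1).$$
By part 3 of Lemma 1, this remains true if only words with $(x,\mathbf Y)\in T_n$ are counted. By part 1, the second integrand in (4) is dominated by an integrable function, because $1<\beta<2$. Fatou's lemma gives $\operatorname{err}^T(A)\ge\Phi^\circ(M)-o(B_n)$. This proves Proposition 1.

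For Theorem 1, give the decoder $Y^n$, and let $A$ be a uniformly chosen bin of an optimal encoder. The next subsection shows that $\operatorname{err}(A)\le\Phi_n(M_n)$. Proposition 1 applies, and $\operatorname{err}(A)\ge\operatorname{err}^T(A)$ gives the lower bound. ∎

### D. Proof of achievability in Theorem 1

This is the usual random binning argument. Bob sends $Y^n$, and Alice assigns independent uniform bin indices to the words of $\mathcal X^n$. A given bin contains one of $g$ specified words with probability $1-(1-1/M)^g\ge1-e^{-g/M}$. The average probability of correct decoding is therefore at least
$$M\sum_y\int_0^\infty\big(1-e^{-g_y(v)/M}\big)\,dv=1-\Phi^\circ(M).$$
Together with (1), this proves achievability.

The order of $\Phi_n$ was found after Lemma 1. The probability in (2) is the second expression in (4) with $(\lambda-1)^+$ in place of $\psi(\lambda)$. Since $\psi(\lambda)>(\lambda-1)^+$ for $\lambda>0$, part 2 of Lemma 1 gives (2). ∎

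### E. Proofs of Corollary 1 and Theorem 2

For the corollary, monotonicity and the order of $\Phi_n$ give $\frac1n\log\hat M_n\to R$. Fix $\delta>0$. Replacing $M$ by $e^\delta M$ replaces $\psi(\lambda)$ in (4) by $e^\delta\psi(e^{-\delta}\lambda)$, which is strictly smaller for $\lambda>0$. By part 2 of Lemma 1, this lowers $\Phi_n$ by a factor bounded away from one. Theorem 1 then shows that, for large $n$, the length $\log\hat M_n+\delta$ suffices and $\log\hat M_n-\delta$ does not. ∎

For Theorem 2, bin the two sources independently and decode the likeliest consistent pair. A competing pair differs in $x$ alone, in $y$ alone, or in both. The first two cases contribute at most $\Phi_n(M_n)$ and $\Phi_n'(M_n')$. The third contributes at most
$$\frac{1}{M_nM_n'}\sum_{(x,y),(\tilde x,\tilde y)}\sqrt{P^n(x,y)P^n(\tilde x,\tilde y)}=\frac{e^{nH_{1/2}(XY)}}{M_nM_n'},$$
which is negligible by (3). This proves the upper bound.

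The limiting tilted laws for the two encoders are different. Indeed, if both equalled $\pi$, then $E(R)=E'(R')=D(\pi\|P)$, and Jensen's inequality would give
$$R+R'\le H(\pi)\le H_{1/2}(XY)+D(\pi\|P).$$
This contradicts (3). Hence $T_n$ and $T_n'$ are disjoint for large $n$.

Take an optimal code, and pass to a subsequence along which $\Phi_n(M_n)/(\Phi_n(M_n)+\Phi_n'(M_n'))$ converges. For each $y$ and each bin of $f_1$, at most one $x$ is decoded correctly. So the errors inside $T_n$ have probability at least $\operatorname{err}^T(A)$, where $A$ is a uniformly chosen bin.

If the limiting ratio is positive, the upper bound just proved verifies the hypothesis of Proposition 1. The errors inside $T_n$ then have probability at least $(1-o(1))\Phi_n(M_n)$. If the ratio is zero, this term is negligible in the sum. The same argument applies to $T_n'$, and adding the two contributions completes the proof. ∎

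## IV. Additive-noise channels

Proposition 1 also applies to channel codes. Let $\mathcal G$ be a finite abelian group with at least two elements. Let $w$ be a strictly positive noise distribution on $\mathcal G$ such that the Fourier transform of $\sqrt w$ has no zeros. Then $P(x,y):=w(y-x)/|\mathcal G|$ is regular for $X$.

**Corollary 2.** For such a channel, suppose $\frac1n\log J_n\to\log|\mathcal G|-R$ with $R\in(R_c-\kappa,R_c)$. The least average error probability of a code with $J_n$ codewords is
$$(1+o(1))\,\Phi_n\big(|\mathcal G|^n/J_n\big).$$

*Proof.* Put $M:=|\mathcal G|^n/J_n$. Independent uniform codewords hit a set of $g$ words with probability at least $1-e^{-g/M}$. The calculation in Section III-D therefore gives error probability at most $\Phi^\circ(M)$.

For the converse, an optimal code may be taken to have distinct codewords. Let $A$ be a uniformly random translate of it. Then $\Pr\{x\in A\}=1/M$, and $\operatorname{err}(A)$ is the error probability of the code. Apply Proposition 1. ∎

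This covers every binary symmetric channel with crossover probability in $(0,1/2)$, on an interval of transmission rates immediately above its critical rate.

## V. Conclusions

For regular i.i.d. sources and rates just below the critical rate, the optimal Slepian–Wolf error probability is that of random binning, up to a factor $1+o(1)$. This holds when the decoder knows $Y^n$, and for two compressing encoders under the conditions of Theorem 2.

The argument needs $\beta$ close to $2$, so that a small error probability forces competing words to be weakly correlated. It does not reach a fixed error probability, which corresponds to $\beta=1$. Nor does it cover rate pairs at which the sum-rate error dominates.
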